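# Finite Sample Analysis of Closed-Loop Poles for Data-Driven Pole Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

System poles are often estimated in order to be moved by feedback. We determine how accurately this can be done from data for a partially observed linear time-invariant (LTI) system of known order $n$, with $m$ outputs, $p$ inputs and Gaussian noise. Our lower bounds cover all algorithms that return a strictly proper LTI controller of any order.

For $s$ target points and $N$ trajectories, the local minimax Hausdorff error of the closed-loop poles has exact order $N^{-1/(2\kappa)}$, where generically $\kappa=\lceil(\lceil n/m\rceil+\lceil n/p\rceil)/s\rceil$. The same exponent holds for a single trajectory of a stable system.

For generic single-input single-output systems with real targets and a known noise model, we find the exact limit of the optimal success probability from multiple trajectories. When $s$ divides $2n$, the textbook controller built from an efficient estimate needs asymptotically four times the optimal number of trajectories.

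For systems in innovation form with a stable predictor, one weighted $\mathcal H_\infty$ problem gives the sample complexity of placing the poles in a regular region. This holds up to polynomial factors in the dimensions and horizons, a slight enlargement of the region, and a lengthening of the trajectories by about one settling time of the predictor.

## 1. Introduction

Feedback design commonly starts from data generated by a multiple-input multiple-output (MIMO) LTI system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k, \tag{1}$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^p$, output $y_k\in\mathbb R^m$ and noises $w_k,v_k$.

Oymak and Ozay [2] and Zheng and Li [3] bounded the error of least squares followed by the Ho-Kalman algorithm. From these bounds, Sun and Wang [1] deduced that the poles are estimated in Hausdorff distance at rate $T^{-1/(2n)}$, up to logarithms, from one trajectory of length $T$, and at rate $N^{-1/(2n)}$ from $N$ trajectories. For real poles their bounds deteriorate super-polynomially in $\max\{n/m,n/p\}$. Sun, Li and Mo [4] proved a related Cramér–Rao bound. The motivation in [1] is control design, beginning with pole placement. This leads to the question studied here: *how close to prescribed locations can the closed-loop poles be put, given finitely many samples?*

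The sensitivity of assigned poles is a classical subject [5], and deadbeat control from noise-free data is treated in [6]. Identification followed by robust synthesis gives sufficient sample sizes for stabilization and for quadratic or $\mathcal H_\infty$ costs [7, 8, 9]. Tsiamis et al. [10] and Zeng et al. [11] proved exponential lower bounds for stabilizing particular fully observed systems by static feedback. Lee et al. [12] gave instance-dependent lower bounds for LQG control. The arguments of [10, 11] use two systems that no single gain stabilizes. Dynamic controllers of unrestricted order can often serve two given systems at once, so we bound instead the *measure* of the set of systems that one controller can serve.

Our contributions are the following.

- **Optimal rate (Theorem 1).** For every minimal system and every finite self-conjugate target set in the open unit disc, we determine the local minimax rate. The single-trajectory case requires stability. The generic exponent involves the sum $\lceil n/m\rceil+\lceil n/p\rceil$.
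- **Exact limit (Theorem 2).** For generic single-input single-output (SISO) systems, real targets, a known noise model and multiple trajectories, we compute the optimal limiting success probability. It is approached by controllers that deliberately miss the targets on the estimated model.
- **Every sample size (Theorems 3 and 4).** For each system in innovation form with a stable predictor, we give upper and lower bounds in terms of one $\mathcal H_\infty$ optimum. The system itself may be unstable. After a slight enlargement of the region and a lengthening of the trajectories, the gap is polynomial in the dimensions and horizons and contains no condition number.

Several tools are borrowed. The description of closed loops is that of system level synthesis [13], and our weighting of the Hankel matrix is that of canonical variate analysis [14]. Bounding an interval of tolerable gains by conformal mapping goes back to gain margin theory [15], whose link with the heavy-ball method appears in [16]. We pass from intervals to arbitrary sets with the Cauchy integral used by Pommerenke [17]. The fractional moment estimate in Lemma 5 follows an idea of Aizenman and Molchanov [18].

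Section 2 sets up the problem, Section 3 states the results, and Section 4 works out two examples. All proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\lambda(M)$ the spectrum and $\operatorname{spr}(M)$ the spectral radius. We write $\overline M=\operatorname{diag}(M,I)$, where $I$ has size $m$ or $p$ as the context requires. $|E|$ is Lebesgue measure. KL and TV are Kullback–Leibler divergence and total variation distance. The positive constants $c,c'$ may change from line to line. *Generic* means outside a proper algebraic subset.

## 2. Problem Setup

We identify a system with the matrix $\Theta=\begin{bmatrix}A&B\\C&D\end{bmatrix}$.

**Assumption 1.** The pair $(A,B)$ is controllable, $(A,C)$ is observable, $n$ is known, and every trajectory starts at $x_0=0$.

**Assumption 2.** The noise is i.i.d. in time and has one of two forms.

- **(N1)** $w_k\sim\mathcal N(0,\sigma_w^2I)$ and $v_k\sim\mathcal N(0,\sigma_v^2I)$ are independent, with $\sigma_w\ge0$ and $\sigma_v>0$.
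- **(N2)** $v_k\sim\mathcal N(0,R)$ with $R\succ0$, and $w_k=Lv_k$.

Unless stated otherwise, the inputs are i.i.d. $\mathcal N(0,I)$ and independent of the noise.

**Remark 1.** (N1) contains the model of [1]. (N2) is the innovation form produced by a steady-state Kalman filter, and $L=0$ gives the output-error model.

The data are $N$ trajectories of length $K$, or one trajectory of length $T$.

### 2.1 Pole placement

A *controller* is a real system $x^c_{k+1}=A_cx^c_k+B_cy_k$, $u_k=C_cx^c_k$ of any finite order. An *algorithm* is a possibly randomized map from data to controllers. Put $\mathcal B=\operatorname{diag}(I_n,B_c)$ and $\mathcal C=\operatorname{diag}(I_n,C_c)$. The closed-loop matrix and the response from $(w,v)$ to $(x,u)$ are

$$A_{\rm cl}=\operatorname{diag}(0,A_c)+\mathcal B\Theta\mathcal C,\qquad \Phi(z)=\mathcal C(zI-A_{\rm cl})^{-1}\mathcal B. \tag{2}$$

A controller *succeeds* for a compact set $\mathcal D\subset\mathbb C$ if $\lambda(A_{\rm cl})\subset\mathcal D$. Write $\|\Psi\|_{\mathcal D}=\sup_{z\notin\mathcal D}\|\Psi(z)\|$. For real invertible weights $F_1,F_2$, define

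$$\gamma(\mathcal D;F_1,F_2)=\inf\big\{\|F_1\Phi F_2\|_{\mathcal D}:\ \text{the controller succeeds for }\mathcal D\big\}. \tag{3}$$

By Lemma 1 this problem is convex in $\Phi$. For a disc it is an ordinary $\mathcal H_\infty$ problem.

A *target set* $\Lambda$ consists of $s$ points in the open unit disc and is closed under conjugation. Let $\phi(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$, and let $\Lambda_r$ be the closed $r$-neighbourhood of $\Lambda$. As in [1], errors are measured in Hausdorff distance, here $d_{\rm H}=d_{\rm H}(\lambda(A_{\rm cl}),\Lambda)$. If $d_{\rm H}\le r$, the controller succeeds for $\Lambda_r$. The converse holds after appending $s$ decoupled controller states with spectrum $\Lambda$, which we do tacitly in all upper bounds.

A *region* is a compact subset $\mathcal D$ of the closed unit disc, closed under conjugation. It is *regular* if its complement is connected and its Green function $g$, with pole at infinity, extends continuously by zero on $\mathcal D$. We then put $\mathcal D_\eta=\{g\le\eta\}$. For a disc, this multiplies the radius by $e^\eta$.

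### 2.2 Least-squares procedure and Ho-Kalman algorithm

Theorems 1 and 2 use the ordinary least-squares and Ho-Kalman steps of [1, 2, 3]. Theorem 4 uses the following weighted version, on $N$ trajectories of length $K+f+1$.

Let $\mathbf p=(u_0,y_0,\dots,u_{K-1},y_{K-1})$. Regress $(y_{K+1},\dots,y_{K+f},y_K)$ on $(\mathbf p,u_K,\dots,u_{K+f})$, and define:

- $\widehat Z$, the block of coefficients of $(\mathbf p,u_K)$;
- $\widehat H$, the block of coefficients of $\mathbf p$ in the rows $(y_K,\dots,y_{K+f-1})$;
- $\widehat\Sigma$, the residual covariance, and $\widehat\Sigma_-$, its submatrix for the rows of $\widehat H$;
- $\widehat\Pi$, the sample covariance of $\mathbf p$.

Given $\delta\in(0,1)$ and a large absolute constant $c_0$, set

$$\varepsilon=c_0\sqrt{\frac{(K+f+1)(m+p)+\log(1/\delta)}{N}}.$$

**Step 1.** Compute the rank-$n$ truncated singular value decomposition $\mathcal US\mathcal V^\top$ of $\widehat\Sigma_-^{-1/2}\widehat H\widehat\Pi^{1/2}$.

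**Step 2.** Put $U=S^{-1}\mathcal U^\top\widehat\Sigma_-^{-1/2}$ and $V=\widehat\Pi^{1/2}\mathcal V$, so that $U\widehat HV=I$. Set

$$\widehat\Theta=\overline U\widehat Z\,\overline V,\qquad \widehat F=(\overline U\widehat\Sigma\overline U^\top)^{1/2}.$$

**Step 3.** Return a controller that succeeds for $\mathcal D$ on $\widehat\Theta$ and whose response there satisfies $\|\widehat\Phi\widehat F\|_{\mathcal D}\le1/(8\varepsilon)$. Abstain if none exists, if $\varepsilon>1$, or if a step is undefined.

## 3. Finite Sample Analysis of Closed-Loop Poles

### 3.1 The optimal rate

**Definition 1.** The *placement exponent* $\kappa$ of $(\Theta,\Lambda)$ is the least $k$ for which some controller gives $\phi(A_{\rm cl})^k=0$.

By Lemma 1, $\kappa$ is found by testing linear equations. Let $\mu$ be the least $k$ such that $[B\ \cdots\ A^{k-1}B]$ has rank $n$, and let $\nu$ be the corresponding observability index.

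**Theorem 1.** *Let the noise be (N1), and consider $N$ trajectories of fixed length $K\ge2n+1$. Let $\mathcal M_N$ be the set of minimal systems $\Theta'$ with $\|\Theta'-\Theta\|\le N^{-1/2}$. The constants below may depend on $\Theta$, $\Lambda$, $K$ and the noise levels.*

*(i) For each $\delta>0$ there is $c_\delta$ with the following property. Put $r=c_\delta N^{-1/(2\kappa)}$, compute the Ho-Kalman estimate, and choose a controller attaining its value $\gamma(\Lambda_r;I,I)$ within a factor two. For all large $N$, this gives $d_{\rm H}\le r$ with probability at least $1-\delta$ on every system in $\mathcal M_N$.*

*(ii) There is $c>0$ such that, for all large $N$, every algorithm has $d_{\rm H}>cN^{-1/(2\kappa)}$ with probability at least $1/4$ on some system in $\mathcal M_N$.*

*(iii) Every minimal system satisfies $\lceil\max\{\mu,\nu\}/s\rceil\le\kappa\le\lceil(\mu+\nu)/s\rceil$. For fixed $\Lambda$ and generic $\Theta$,*

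$$\kappa=\left\lceil\frac{\lceil n/m\rceil+\lceil n/p\rceil}{s}\right\rceil. \tag{4}$$

*If $\operatorname{spr}(A)<1$, then (i) and (ii) also hold for one trajectory, with $T$ in place of $N$.*

**Remark 2.** A generic system has simple open-loop poles, which can be estimated at rate $N^{-1/2}$. Its closed-loop poles can be placed at that rate if and only if there are at least $\lceil n/m\rceil+\lceil n/p\rceil$ distinct targets. Generic SISO deadbeat control has rate $N^{-1/(4n)}$, slower than even the worst-case estimation rate of [1].

### 3.2 The exact limit for SISO systems

Let $m=p=1$ and let $\Lambda$ be real. Write the transfer function as $b/a$, with $a$ monic of degree $n$, and collect the coefficients in $\theta\in\mathbb R^{2n+1}$. We assume (N1) with known noise levels, and that the realization is a known smooth function of $\theta$. When $\sigma_w=0$, the realization plays no role. Let $\mathcal I$ be the Fisher information of one trajectory of length $K\ge2n+1$.

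A vector $h\in\mathbb R^{2n+1}$ describes increments $(\alpha,\beta)$ of $(a,b)$. Put $e_h=\alpha b-\beta a$, and define jointly Gaussian variables

$$\xi_\lambda=e_Z(\lambda),\qquad Z\sim\mathcal N(0,\mathcal I^{-1}).$$

Let $\mathsf x_0,\mathsf y_0$ be the polynomials with $a\mathsf x_0-b\mathsf y_0=1$ and $\deg\mathsf y_0<n$. Call a real rational function $W$ *admissible* if

$$W=-\mathsf y_0/a+O(z^{-2n-1})\qquad(z\to\infty). \tag{5}$$

Such a $W$ defines the controller $(\mathsf y_0+aW)/(\mathsf x_0+bW)$, whose closed-loop poles are the poles of $W$.

Let $\mathcal R_k$ be the space of real functions $W=\sum_{\lambda\in\Lambda}\sum_{l=1}^kW_{\lambda,l}(z-\lambda)^{-l}$. For $t>0$, set

$$\mathcal P(t)=\max_{W\in\mathcal R_\kappa\ \text{admissible}}\ \Pr\Big(\max_{\lambda\in\Lambda}|W_{\lambda,\kappa}\,\xi_\lambda|\le t\Big). \tag{6}$$

Fix $t>0$ and $\omega\in[0,1)$, and let $r=(t/\sqrt N)^{1/\kappa}$. *Design $\omega$* has three steps.

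1. Compute a Ho-Kalman estimate from the first $\lceil\sqrt N\rceil$ trajectories. For that estimate, take a maximizer $W^\circ$ of (6) at the argument $(1+\omega)t$.
2. From the other trajectories, compute $\widehat\theta$ by the Ho-Kalman algorithm and one Fisher scoring step.
3. In $W^\circ$, replace each top term $(z-\lambda)^{-\kappa}$ by
$$\frac{(z-\lambda)^\kappa}{(z-\lambda)^{2\kappa}+\omega r^{2\kappa}}.$$
Add the least-norm element of $\mathcal R_\kappa$ that makes the result admissible for $\widehat\theta$, and return the corresponding controller.

**Theorem 2.** *In this setting, suppose that $\kappa$ has its generic value $\lceil2n/s\rceil$.*

*(i) Every sequence of algorithms satisfies*

$$\lim_{\varrho\to\infty}\ \limsup_{N\to\infty}\ \inf_{\|h\|\le\varrho}\ \Pr\nolimits_{\theta+h/\sqrt N}(d_{\rm H}\le r)\le\mathcal P(2t).$$

*(ii) For design $\omega$, $\Pr_{\theta+h/\sqrt N}(d_{\rm H}\le r)\to\mathcal P((1+\omega)t)$, uniformly for bounded $h$. This limit tends to $\mathcal P(2t)$ as $\omega\uparrow1$, so (i) is sharp.*

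*(iii) If $s$ divides $2n$, design $0$ is the textbook controller of order $n$ that assigns the characteristic polynomial $\phi^\kappa$ to the estimate $\widehat\theta$.*

**Remark 3.** Since $t=r^\kappa\sqrt N$, doubling $t$ amounts to quadrupling $N$. Thus the textbook controller needs four times the optimal number of trajectories, although $\widehat\theta$ is efficient. This covers both deadbeat control ($s=1$) and $2n$ distinct real poles. No algorithm or controller order gains more than this factor.

### 3.3 Every sample size

The constants in Theorem 1 can be exponentially large in $n$. We now identify what governs them, for arbitrary MIMO dimensions.

Let the noise be (N2), with stable predictor matrix $A_L=A-LC$. For $K\ge n$, define

$$W_c=\sum_{j<K}A^j(BB^\top+LRL^\top)(A^\top)^j,\qquad W_o=\sum_{j\ge0}(A_L^\top)^jC^\top R^{-1}CA_L^j,$$

$$F_1=\begin{bmatrix}W_c^{-1/2}&0\\0&I\end{bmatrix},\qquad F_2=\begin{bmatrix}W_o^{-1/2}&LR^{1/2}\\0&R^{1/2}\end{bmatrix},\qquad \gamma_K(\mathcal D)=\gamma(\mathcal D;F_1,F_2). \tag{7}$$

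The value $\gamma_K$ does not depend on the state coordinates.

Put $A_o=W_o^{1/2}A_LW_o^{-1/2}$. The *settling time* $\tau$ is the least integer with $\|A_o^\tau\|\le1/2$. Appendix A.4 shows that $\tau\le\lceil7n^2/(1-\operatorname{spr}(A_L))^2\rceil$.

**Theorem 3.** *Let the noise be (N2) with $A_L$ stable, let $\mathcal D$ be a regular region, and let $0<\eta\le1$. Consider $N\ge1$ trajectories of length $K\ge n$, and put $\mathcal E=NK$. There is an absolute constant $c$ such that, if*

$$\mathcal E\le\frac{c\,\eta^8\,\gamma_K(\mathcal D_\eta)^2}{\tau^2(n+m)(n+p)}, \tag{8}$$

*then for every algorithm there is a minimal system of order $n$ with noise (N2) such that:*

- *its data are within total variation $1/8$ of those of $\Theta$;*
- *the algorithm succeeds on it for $\mathcal D$ with probability at most $3/4$.*

*The same holds, with $\mathcal E=9NK^2p$, for adaptively chosen inputs whose expected total energy under $\Theta$ is at most $NKp$.*

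The alternative system may have a weakly excited pole outside $\mathcal D$, and its predictor is not required to be stable. Part (i) of the next theorem covers that same class.

**Theorem 4.** *Let $\mathcal D$ be a region, and run the algorithm of Section 2.2.*

*(i) On every minimal system of order $n$ with noise (N2), it returns a failing controller with probability at most $\delta$.*

*(ii) Suppose that $A_L$ is stable, $K\ge n$, $f\ge\tau$, and*

$$N\ge c'\big((K+f)(m+p)+\log(1/\delta)\big)\big(1+\gamma_K(\mathcal D)^2\big),$$

*where $c'$ is an absolute constant. Then it returns a successful controller with probability at least $1-\delta$.*

Call an algorithm that may abstain *reliable* if it satisfies (i) with $\delta=1/20$. Let $N^\star(K)$ be the least number of trajectories of length $K$ with which some reliable algorithm returns a controller on $\Theta$ with probability at least $19/20$.

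**Corollary 1.** *For $\Theta,\mathcal D,K,\eta$ as in Theorem 3,*

$$N^\star(K)\ge\frac{c\,\eta^8\gamma_K(\mathcal D_\eta)^2}{K\tau^2(n+m)(n+p)},\qquad N^\star(K+\tau+1)\le c'(K+\tau)(m+p)\big(1+\gamma_K(\mathcal D)^2\big).$$

**Remark 4.** Suppose that some reliable algorithm, even one tailored to $\Theta$, places the poles in $\mathcal D$. Then weighted Ho-Kalman places them in $\mathcal D_\eta$, provided that this set lies in the unit disc. It uses $\tau+1$ more steps per trajectory, and the number of trajectories grows by a factor polynomial in $n,m,p,K,\tau$ and $1/\eta$.

## 4. Examples

**The factor four.** Consider $b/(z-a)$ with nonzero scalars $a,b$, the target $\Lambda=\{0\}$, and the controller

$$-\frac{a^2z^2+\omega r^4}{b\,z^2(z+a)}.$$

For $\omega=0$ this is the deadbeat controller. If the true gain is $b(1+\epsilon)$, the closed-loop polynomial is

$$z^4+\epsilon a^2z^2+(1+\epsilon)\omega r^4.$$

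For small $\epsilon$, its roots lie in $|z|\le r$ exactly when $|\epsilon|a^2\le(1+(1+\epsilon)\omega)r^2$. Taking $\omega$ close to one nearly doubles the tolerable error. The extra term acts as momentum does in the heavy-ball method.

**Exponential cost without ill-conditioning.** Let $\mu=n/p$ and $\nu=n/m$ be integers. Let $Ae_j=\rho e_{j+1}$, with indices modulo $n$ and $\rho=1-1/(2n)$. The columns of $B$ are the $e_j$ with $\mu\mid j$, and the rows of $C$ are the $e_j^\top$ with $\nu\mid j$. Take $L=0$ and $R=I$. Then $W_c$ and $W_o$ are diagonal with entries in $[1/4,2n]$, and $\tau\le2n$.

Let $\mathcal D$ be the disc $|z|\le r$. Apply (10) below with $\ell=e_{\mu-1}^\top$ and $h=e_{1-\nu}$. For every controller, the coefficient of $z^{1-\mu-\nu}$ in $\ell\Phi_{11}h$ is $\rho^{\mu+\nu-2}\ge1/4$. Cauchy's estimate gives $\|\Phi\|_{\mathcal D}\ge r^{1-\mu-\nu}/4$ for every successful controller.

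Conversely, $(I-BB^\top)A$ and $A(I-C^\top C)$ are nilpotent contractions of indices $\mu$ and $\nu$. The associated observer-based controller has $\|\Phi\|_{\mathcal D}\le cn^2r^{-\mu-\nu}$.

Take $r=1/2$ and $\eta=1/n$ in Corollary 1. With trajectories of length $4n$, achieving spectral radius $1/2$ costs $4^{\,n/m+n/p}$ trajectories, up to factors polynomial in $n$. Yet all Hankel singular values of this system lie in $[1/4,2n]$.

## 5. Conclusion

For strictly proper LTI controllers and Gaussian noise, we found the local minimax rate of data-driven pole placement. We also found its exact limiting success probability for generic SISO systems with real targets and a known noise model, and non-asymptotic bounds for systems in innovation form with a stable predictor. We have not determined the exact limit for MIMO systems or complex targets. Whether time-varying linear controllers can improve the exponent (4) also remains open.

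## Appendix

### A.1 Some lemmas

**Lemma 1** (cf. [13]). *Every closed-loop response is strictly proper and satisfies*

$$\begin{bmatrix}zI-A&-B\end{bmatrix}\Phi=\begin{bmatrix}I&0\end{bmatrix},\qquad \Phi\begin{bmatrix}zI-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}. \tag{9}$$

*Conversely, every real strictly proper rational solution is the response of a controller for which the minimal polynomial of $A_{\rm cl}$ is the least common denominator of $\Phi$.*

*If $\ell A^jB=0$ for $0\le j\le i_1-2$ and $CA^jh=0$ for $0\le j\le i_2-2$, then every response satisfies*

$$\ell\,\Phi_{11}(z)\,h=\ell(zI-A)^{-1}h+O(z^{-i_1-i_2-1}). \tag{10}$$

*Proof.* Equations (9) follow from the first block row and column of $zI-A_{\rm cl}$. They determine $\Phi$ from $\Phi_{22}$. In particular,

$$\Phi_{11}=(zI-A)^{-1}+(zI-A)^{-1}B\,\Phi_{22}\,C(zI-A)^{-1},$$

which gives (10) because $\Phi_{22}=O(z^{-1})$.

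For the converse, let $G$ be the transfer function of $\Theta$, and take a minimal realization of the controller $\Phi_{22}(I+G\Phi_{22})^{-1}$. Its response has the given block $\Phi_{22}$, so it equals $\Phi$. The triple $(\operatorname{diag}(0,A_c),\mathcal B,\mathcal C)$ is minimal, and static output feedback preserves minimality. Thus (2) is a minimal realization of $\Phi$, which proves the claim about the minimal polynomial. ∎

Let $J=\operatorname{diag}(I_n,0_{m\times p})$.

**Lemma 2.** *Let a controller succeed for a region $\mathcal D$ on $\Theta_0$, with $\|F_1\Phi_0F_2\|_{\mathcal D}\le\Gamma$. Suppose that*

$$\overline{T_o}(\Theta_1-zJ)\overline{T_c}=\Theta_0-zJ+F_2(\Delta_0+z\Delta_1)F_1,$$

*where $T_o,T_c$ are $n\times n$ and $\|\Delta_0\|,\|\Delta_1\|\le1/(4\Gamma)$. Then $T_o,T_c$ are invertible, the controller succeeds on $\Theta_1$, and*

$$\|F_1\overline{T_c}^{\,-1}\Phi_1\overline{T_o}^{\,-1}F_2\|_{\mathcal D}\le2\Gamma.$$

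*Proof.* Put $\Psi=F_1\Phi_0F_2$ and $\Delta=\Delta_0+z\Delta_1$. Outside $\mathcal D$ we have

$$\|z\Psi(z)\|\le\Gamma. \tag{11}$$

This is clear for $|z|\le1$, and follows from the maximum principle for $|z|>1$. Hence $\|\Psi\Delta\|_{\mathcal D}\le1/2$. By (2),

$$\operatorname{diag}(T_o,I)\,(zI-A_{{\rm cl},1})\operatorname{diag}(T_c,I)=zI-A_{{\rm cl},0}-\mathcal BF_2\Delta F_1\mathcal C.$$

The right side has determinant $\det(zI-A_{{\rm cl},0})\det(I-\Psi\Delta)$, which is nonzero outside $\mathcal D$. Inverting shows that the new weighted response is $(I-\Psi\Delta)^{-1}\Psi$. ∎

**Lemma 3.** *Let $\mathcal D$ be regular, and let $\psi$ be meromorphic outside $\mathcal D$, with $\psi(\infty)=0$. Let $E\subset\mathbb R$ be a compact set omitted by $1/\psi$. Then*

$$\Xi(z)=\int_E\frac{dx}{x-1/\psi(z)}\qquad\text{satisfies}\qquad|\Xi(z)|\le4\operatorname{artanh}e^{-g(z)}.$$

*If $\mathcal D$ is the unit disc and $\psi=\psi_kz^{-k}+O(z^{-k-1})$ with $k\ge1$, then $|E|\,|\psi_k|\le4$.*

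*Proof.* The function $\Xi$ is holomorphic outside $\mathcal D$ and vanishes at infinity. Its imaginary part is the signed angle that $E$ subtends at $1/\psi(z)$, so $|\operatorname{Im}\Xi|<\pi$. Therefore $|\tanh(\Xi/4)|<1$.

The subharmonic function $\log|\tanh(\Xi/4)|+g$ is bounded above near infinity and has upper limits at most zero on $\partial\mathcal D$. It is therefore nonpositive, which proves the first claim. In the second case, the coefficient of $z^{-k}$ in $\tanh(\Xi/4)$ is $-|E|\psi_k/4$, and Cauchy's estimate bounds its modulus by one. ∎

**Lemma 4.** *Let $\mathcal D$ be regular, $0<\eta\le1$, and $0<\Gamma\le\gamma(\mathcal D_\eta;F_1,F_2)$. There is a random, almost surely minimal system*

$$\Theta'=\Theta+tF_2\mathbf b\mathbf a^\top F_1,\qquad\|\mathbf a\|=\|\mathbf b\|=1,\qquad0<t\le t_*:=\frac{c'\sqrt{(n+m)(n+p)}}{\eta^4\Gamma},$$

*on which every fixed controller succeeds for $\mathcal D$ with probability at most $5/8$. Here $c'$ is absolute.*

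*If all these systems satisfy $\mathrm{KL}(P_\Theta\|P_{\Theta'})\le1/32$, then every algorithm succeeds with probability at most $3/4$ on one of the minimal ones.*

*Proof.* Put $t_0=1024\sqrt{(n+m)(n+p)}/\Gamma$. Draw $\mathbf a,\mathbf b$ uniformly from their spheres. Draw $t$ with density

$$\frac1{4\log(3/\eta)\,(t+t_0)}\qquad\text{on}\qquad\big[\,2t_0,\ (3(3/\eta)^4-1)t_0\,\big].$$

The three draws are independent. For fixed $\mathbf a,\mathbf b$, minimality fails for only finitely many $t$, since it holds at $t=0$.

Fix a controller, and put $\Psi=F_1\Phi F_2$ and $\psi=\mathbf a^\top\Psi\mathbf b$. The closed-loop characteristic polynomials satisfy

$$\chi_{\Theta'}=\chi_\Theta\,(1-t\psi). \tag{12}$$

If $\chi_\Theta$ has a root outside $\mathcal D_\eta$ that is not a pole of $\Psi$, that root persists and the controller always fails. Otherwise, by (3), some $z_0\notin\mathcal D_\eta$ is a pole of $\Psi$ or has $\|\Psi(z_0)\|\ge\Gamma/2$.

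We claim that $|1/\psi(z_0)|\le t_0$ with probability at least $7/8$. A pole of $\Psi$ is almost surely a pole of $\psi$. In the other case, the real or imaginary part of $\Psi(z_0)$ has norm at least $\Gamma/4$. A fixed coordinate of a uniform unit vector in $\mathbb R^d$ has modulus below $1/(16\sqrt d)$ with probability at most $1/16$. Applying this to $\mathbf b$ and then to $\mathbf a$ proves the claim.

Fix such $\mathbf a,\mathbf b$, and let $E$ be the compact set of $t$ in the support for which the controller succeeds. By (12), $1/\psi$ omits $E$ outside $\mathcal D$. For $|w|\le t_0<t$ we have $\operatorname{Re}(t-w)^{-1}\ge(t+t_0)^{-1}$. Lemma 3 therefore gives

$$\int_E\frac{dt}{t+t_0}\le4\operatorname{artanh}e^{-\eta}\le2\log(3/\eta).$$

So $E$ has probability at most $1/2$, and the total is at most $5/8$.

For the last claim, draw the controller from data generated by $\Theta$, independently of $\Theta'$. By Pinsker's inequality, using data from $\Theta'$ instead changes the success probability by at most $1/8$. ∎

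### A.2 The proof of Theorem 1

**Upper bound in (iii).** Let $sk\ge\mu+\nu$. Choose monic complex polynomials $q_1,q_2$ of degrees $\mu,\nu$ whose product divides $\phi^k$. All chains in the Brunovský form of $(A,B)$ have length at most $\mu$ [23]. Assigning to each chain a divisor of $q_1$ gives a complex state feedback whose closed-loop matrix is annihilated by $q_1$. Dually, there is an observer whose error matrix is annihilated by $q_2$.

The observer-based closed loop is block triangular, so $q_1q_2$ annihilates it. Its response solves (9), and $\phi^k\Phi$ is a polynomial. Taking real parts of the coefficients of this polynomial preserves (9). Lemma 1 gives $\kappa\le k$.

**Lower bounds in (iii).** Suppose that $q\Phi$ is a polynomial, where $\deg q\le i_1+i_2-1$. Multiplying (10) by $q$ and comparing coefficients of $z^{-1}$ gives

$$\ell\,q(A)\,h=0. \tag{13}$$

If $s\kappa<\mu$, let $q$ be a monic multiple of $\phi^\kappa$ of degree $\mu-1$. Take $i_1=\mu$, $i_2=1$, and a nonzero $\ell$ annihilating $B,\dots,A^{\mu-2}B$. Then (13) holds for all $h$, whereas $\ell q(A)B=\ell A^{\mu-1}B\ne0$. Hence $s\kappa\ge\mu$, and dually $s\kappa\ge\nu$.

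Generically $\mu=\lceil n/p\rceil$ and $\nu=\lceil n/m\rceil$. Fix these values, and put $k=\lceil(\mu+\nu)/s\rceil-1$ and $q=\phi^k$. Let $Q_0=[B\ \cdots\ A^{\mu-2}B]$, and let $O_0$ stack $C,\dots,CA^{\nu-2}$. Consider the Zariski-open condition

$$\operatorname{rank}\begin{bmatrix}q(A)&Q_0\\O_0&0\end{bmatrix}>(\mu-1)p+(\nu-1)m. \tag{14}$$

This rank is $\operatorname{rank}Q_0+\operatorname{rank}O_0$ plus the rank of the map $\ker O_0\to\mathbb R^n/\operatorname{ran}Q_0$ induced by $q(A)$. So (14) yields $\ell,h$ with $\ell Q_0=0$, $O_0h=0$ and $\ell q(A)h\ne0$. By (13), it implies $\kappa>k$.

It remains to satisfy (14) once. Take $A$ diagonal with distinct real entries outside $\Lambda$. Let $\ell=(1,\dots,1)$ and $h=q(A)\ell^\top$. Both are cyclic, and $\ell q(A)h>0$. Choose $b_0\ne0$ with $\ell A^jb_0=0$ for $j\le n-2$. The matrix $(\ell A^{i+j}b_0)_{0\le i,j<n}$ is antitriangular and invertible, so $b_0$ is cyclic.

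Let $B$ have columns $A^{i(\mu-1)}b_0$ for $0\le i<p$. The columns of $Q_0$ are then the vectors $A^jb_0$ with $j<p(\mu-1)\le n-1$. They are independent and annihilated by $\ell$. Construct $C$ dually from $h$. Then (14) holds, which proves (4).

**The size of $\gamma$.** We show that, for small $r$,

$$cr^{-\kappa}\le\gamma(\Lambda_r;I,I)\le c'r^{-\kappa}. \tag{15}$$

The controller in Definition 1 gives the upper bound. For the lower bound, let a successful controller have $\|\Phi\|_{\Lambda_r}=M$. Outside $\Lambda_r$,

$$\Phi=\sum_{\lambda\in\Lambda}\sum_{l\ge1}\Phi_{\lambda,l}(z-\lambda)^{-l},\qquad\|\Phi_{\lambda,l}\|\le Mr^l.$$

Discard the terms with $l\ge\kappa$. What remains satisfies (9) on the unit circle up to an error $O(Mr^\kappa)$. It lies in the finite-dimensional space of real strictly proper functions with denominator $\phi^{\kappa-1}$. By Lemma 1, that space contains no solution of (9). The residuals of its elements thus form a closed affine space not containing zero. Hence $Mr^\kappa\ge c$.

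**Proof of (i).** The least-squares estimate of the first $2n+1$ Markov parameters is within $O_P(N^{-1/2})$ of those of $\Theta$, uniformly over $\mathcal M_N$. Indeed, it is a smooth function of finitely many sample correlations, each with mean square error $O(1/N)$. The same holds for one trajectory of a stable system, whose covariances decay geometrically.

Near the Markov parameters of a minimal system, the Ho-Kalman realization error is bounded by a constant times the Markov parameter error, up to an orthogonal change of basis [2, Section V]. So, in the coordinates of the estimate, the estimate, $\Theta$ and the true system are all within $O_P(N^{-1/2})$ of each other. These coordinates differ from the original ones by a fixed matrix and an orthogonal one, so (15) still holds.

Since $r^\kappa=c_\delta^\kappa N^{-1/2}$, a large $c_\delta$ lets us apply Lemma 2 twice, with probability $1-\delta$. The first application shows that the estimate has $\gamma(\Lambda_r;I,I)\le c'r^{-\kappa}$. The second shows that the chosen controller succeeds on the true system.

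**Proof of (ii).** For suitable constants $c_1,c_2$ and small $r$, the lemniscate $\mathcal D=\{|\phi|\le c_1r\}$ satisfies

$$\Lambda_r\subset\mathcal D\subset\mathcal D_1\subset\Lambda_{c_2r}.$$

It is regular, with $g=s^{-1}\log^+(|\phi|/(c_1r))$. By (15), Lemma 4 applies with identity weights, $\eta=1$ and $t_*\le c'r^\kappa$.

Revealing $w$ can only increase KL. Given $(u,w)$, the outputs under $\Theta$ and $\Theta'$ are Gaussian with the same covariance $\sigma_v^2I$. The mean square difference of their means is $O(\|\Theta'-\Theta\|^2)$ per sample, and this is uniform in time when $A$ is stable. Hence $\mathrm{KL}\le c'Nr^{2\kappa}$, with $T$ in place of $N$ for one trajectory.

For $r=cN^{-1/(2\kappa)}$ with $c$ small, this is at most $1/32$, and $t_*\le N^{-1/2}$. Lemma 4 completes the proof. ∎

### A.3 The proof of Theorem 2

**Parametrization.** Write a controller as $\mathsf y/\mathsf x$, with $\mathsf x=\det(zI-A_c)$. Its closed-loop polynomial is $\chi_\theta=a\mathsf x-b\mathsf y$. Put

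$$X=\mathsf x/\chi_\theta,\qquad Y=\mathsf y/\chi_\theta,\qquad W=\mathsf x_0Y-\mathsf y_0X.$$

Since $aX-bY=1$, we have $X=\mathsf x_0+bW$ and $Y=\mathsf y_0+aW$. As $Y=O(z^{-n-1})$, the function $W$ is admissible.

Conversely, let $W$ be admissible with monic denominator $\chi$, and define $X,Y$ by the last two formulas. Then $\mathsf x=\chi X$ and $\mathsf y=\chi Y$ define a strictly proper controller with closed-loop polynomial $\chi$.

For an increment $h=(\alpha,\beta)$,

$$\frac{\chi_{\theta+h}}{\chi_\theta}=1+\alpha X-\beta Y=1+(\alpha\mathsf x_0-\beta\mathsf y_0)+e_hW. \tag{16}$$

Condition (5) prescribes the coefficients of $z^{-1},\dots,z^{-2n}$, which we call the *moments* of $W$. Because $s(\kappa-1)<2n\le s\kappa$, the moment map is injective on $\mathcal R_{\kappa-1}$ and surjective on $\mathcal R_\kappa$. If $s\kappa=2n$, it is bijective on $\mathcal R_\kappa$, which proves (iii).

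**The statistical model.** One trajectory is a nondegenerate Gaussian vector whose covariance is smooth in $\theta$ and contains the first $2n+1$ Markov parameters. The derivative of $b/a$ in direction $h$ is $-e_h/a^2$. If its first $2n+1$ coefficients vanish, then $e_h=0$, and coprimeness gives $h=0$. Hence $\mathcal I\succ0$. Coprimeness also gives each $\xi_\lambda$ positive variance.

An admissible $W\in\mathcal R_\kappa$ is determined by its top coefficients, and the probability in (6) tends to zero as they grow. So the maximum in (6) is attained.

Put $\epsilon=N^{-1/2}=r^\kappa/t$, and let $\varphi$ be the density of $Z$. We use two standard facts for smooth i.i.d. models [21, Chapters 5–8].

- There are statistics $Z_N$, converging in law to $Z+h$ under $\theta+\epsilon h$, such that
$$\frac{dP_{\theta+\epsilon h}}{dP_\theta}=\frac{\varphi(Z_N-h)}{\varphi(Z_N)}\,e^{o_P(1)} \tag{17}$$
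uniformly for bounded $h$. These laws are mutually contiguous.
- The one-step estimator satisfies $(\theta_N-\widehat\theta)/\epsilon\Rightarrow Z$ along every sequence $\theta_N=\theta+O(\epsilon)$.

**Lemma 5.** *For any sequence of controllers, let $S_N$ be the set of $h$ for which the $N$-th controller succeeds for $\Lambda_r$ on $\theta+\epsilon h$. For every bounded sequence of vectors $m_N$,*

$$\limsup_N\Pr(m_N+Z\in S_N)\le\mathcal P(2t).$$

*Proof.* Pass to a subsequence along which the probabilities tend to their upper limit, which we may assume positive. We take further subsequences as needed.

*Step 1: a base point with bounded responses.* Let $X_h,Y_h$ be the functions $X,Y$ for the system $\theta+\epsilon h$. Fix $z$ with $\mathsf x(z)\ne0$. As a function of the constant coefficient $\alpha_0$ of $\alpha$, the value $\epsilon X_h(z)$ has the form $1/(\alpha_0-w)$. Here $w\in\mathbb C$ depends only on $z$, the controller and the other coordinates of $h$.

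For $h=m_N+Z$, the conditional density of $\alpha_0$ is bounded. Thus $\mathbb E|\epsilon X_h(z)|^{1/2}\le c$, uniformly in $z$, $N$ and the controller. The constant coefficient of $\beta$ gives the same bound for $Y_h$. Therefore

$$\|h-m_N\|+\sum_{\lambda\in\Lambda}\int_{1<|\zeta|<3}\big(|\epsilon X_h|^{1/2}+|\epsilon Y_h|^{1/2}\big)(\lambda+r\zeta)\,d^2\zeta$$

has bounded expectation. By Markov's inequality, it is bounded at some points $h_N\in S_N$.

Let $W_N$ describe the controller relative to $\theta+\epsilon h_N$. Since $h_N\in S_N$, the integrands above are subharmonic. Hence the functions $\epsilon W_N(\lambda+r\zeta)$ are locally uniformly bounded on $1<|\zeta|<3$.

*Step 2: the limit of the controller.* Outside $\Lambda_r$, expand

$$W_N=\sum_\lambda\sum_{l\ge1}W^N_{\lambda,l}(z-\lambda)^{-l}.$$

Cauchy's estimate on $|\zeta|=2$ gives $|W^N_{\lambda,l}|\le c(2r)^l/\epsilon$. Near $\lambda$, the other targets contribute $O(r)$ to $\epsilon W_N$. By the maximum principle and Montel's theorem,

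$$\epsilon W_N(\lambda+r\zeta)\to\psi_\lambda(\zeta)$$

locally uniformly on $|\zeta|>1$, with $\psi_\lambda$ holomorphic and $\psi_\lambda(\infty)=0$.

The moments of $W_N$ converge to those prescribed for $\theta$. The terms with $l>\kappa$ contribute $O(r)$ to these moments, and the coefficients with $l=\kappa$ are bounded. Injectivity on $\mathcal R_{\kappa-1}$ then bounds the coefficients with $l<\kappa$. So the part of $W_N$ with $l\le\kappa$ converges to an admissible $W\in\mathcal R_\kappa$. Since $\epsilon r^{-l}\to0$ for $l<\kappa$,

$$\psi_\lambda(\zeta)=t^{-1}W_{\lambda,\kappa}\,\zeta^{-\kappa}+O(\zeta^{-\kappa-1}).$$

*Step 3: the limit of the success set.* Let $E_\lambda$ be the closed set of real $x$ for which $1+x\psi_\lambda$ has no zero in $|\zeta|>1$. Lemma 3, applied to $-\psi_\lambda$ and compact subsets of $E_\lambda$, gives

$$|E_\lambda|\le4t/|W_{\lambda,\kappa}|\qquad\text{whenever }W_{\lambda,\kappa}\ne0.$$

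Suppose that $h_N+h\in S_N$ for infinitely many $N$. By (16), the ratio of the closed-loop polynomials at $h_N+h$ and $h_N$ converges near $\lambda$ to $1+e_h(\lambda)\psi_\lambda$. Hurwitz's theorem gives $e_h(\lambda)\in E_\lambda$. We may assume $m_N-h_N\to m'$. Fatou's lemma then yields

$$\lim_N\Pr(m_N+Z\in S_N)\le\Pr\big(e_{m'+Z}(\lambda)\in E_\lambda\text{ for all }\lambda\big). \tag{18}$$

*Step 4: rearrangement.* Consider the integral of a product of nonnegative functions of real linear forms. The Brascamp–Lieb–Luttinger inequality [19] states that it does not decrease when each function is replaced by its symmetric decreasing rearrangement.

In whitened coordinates, the density of $m'+Z$ is a product of shifted one-dimensional Gaussians. Drop the constraints with $W_{\lambda,\kappa}=0$ from (18), and rearrange. This centres the Gaussians and replaces each $E_\lambda$ by a centred interval of the same length. So the right side of (18) is at most

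$$\Pr\big(\max_\lambda|W_{\lambda,\kappa}\xi_\lambda|\le2t\big)\le\mathcal P(2t).\qquad∎$$

**Proof of (i).** Let $\mathbb B_\varrho$ be the ball of radius $\varrho$, and fix $M>0$. Let $\mathcal A_N$ be the event that $\|Z_N\|\le\varrho+M$ and that the remainder in (17) is at most $\delta_N$ throughout $\mathbb B_\varrho$, where $\delta_N\to0$ slowly. Under each $h\in\mathbb B_\varrho$, its complement has probability at most $\Pr(\|Z\|>M)+o(1)$.

On $\mathcal A_N$, Lemma 5 gives $\int_{S_N}\varphi(Z_N-h)\,dh\le\mathcal P(2t)+o(1)$, uniformly over all controllers. By (17), the success probability averaged over $h\in\mathbb B_\varrho$ is therefore at most

$$\frac{\mathcal P(2t)+o(1)}{|\mathbb B_\varrho|}\ \mathbb E_\theta\frac{\mathbf 1\{\|Z_N\|\le\varrho+M\}}{\varphi(Z_N)}+\Pr(\|Z\|>M)+o(1).$$

The expectation tends to $|\mathbb B_{\varrho+M}|$. Let $\varrho\to\infty$ and then $M\to\infty$.

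**Proof of (ii).** Take any sequence of true systems $\theta_N=\theta+O(\epsilon)$. The maximizers $W^\circ$ are bounded in probability, and by continuity they approach the set of maximizers for $\theta$. They are independent of $\widehat\theta$. Passing to subsequences and using Skorokhod's representation, we may assume that

$$W^\circ\to W,\qquad(\theta_N-\widehat\theta)/\epsilon\to Z$$

almost surely, where $W$ is a maximizer independent of $Z$. The correction in the third step of the design then tends to zero.

On $\widehat\theta$, all closed-loop poles lie within $\omega^{1/(2\kappa)}r$ of $\Lambda$. By (16), $\chi_{\theta_N}/\chi_{\widehat\theta}$ at $z=\lambda+r\zeta$ converges to

$$1+\frac{W_{\lambda,\kappa}\xi_\lambda}{t}\cdot\frac{\zeta^\kappa}{\zeta^{2\kappa}+\omega}, \tag{19}$$

locally uniformly for $|\zeta|>\omega^{1/(2\kappa)}$. For large fixed $M$, the ratio is eventually within $1/2$ of one on the circles $|\zeta|=M$. It equals one at infinity, so by the maximum principle it has no zeros outside these circles.

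For real $x$, both roots of $w^2+xw+\omega$ lie in the open unit disc if $|x|<1+\omega$. One lies outside the closed disc if $|x|>1+\omega$. Apply this to (19) with $w=\zeta^\kappa$. By Hurwitz's theorem, the indicator of success converges almost surely to that of

$$\max_\lambda|W_{\lambda,\kappa}\xi_\lambda|\le(1+\omega)t.$$

This event has probability $\mathcal P((1+\omega)t)$. Finally, the maximum on the left has no atoms at positive values, so $\mathcal P$ is left-continuous. ∎

### A.4 The proof of Theorem 3

Put $C_o=R^{-1/2}CW_o^{-1/2}$ and $\sigma=\sigma_{\min}(W_c^{1/2}W_o^{1/2})$. Then

$$A_o^\top A_o+C_o^\top C_o=I,\qquad\sum_{j\ge0}\|A_o^j\|\le2\tau.$$

For an $n\times n$ contraction $M$ and $|z|\ge1$, Davies and Simon [20] prove $\|(zI-M)^{-1}\|\le\cot(\pi/4n)/\operatorname{dist}(z,\lambda(M))$. Parseval's identity then gives $k\|A_o^k\|^2\le16n^2/(\pi^2(1-\operatorname{spr}(A_L))^2)$. This proves the bound on $\tau$ in Section 3.3.

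**Excitation.** With sums over all trajectories and all $k<K$, every unit vector $\mathbf a$ satisfies

$$\mathbb E_\Theta\sum\big(\mathbf a^\top F_1(x_k,u_k)\big)^2\le\mathcal E. \tag{20}$$

For white inputs, this holds because $\operatorname{Cov}(x_k)\preceq W_c$ and $u_k$ is independent of $x_k$.

For adaptive inputs, split $x_k$ into the parts driven by the input and by the noise. The first part satisfies $\|W_c^{-1/2}x_k^{\rm in}\|^2\le\sum_j\|u_j\|^2$ within its trajectory. The second has covariance at most $W_c$. So the left side of (20) is at most $3(NK^2p+NK+NKp)\le9NK^2p$.

Under (N2), the state is a function of past data:

$$x_{k+1}=A_Lx_k+(B-LD)u_k+Ly_k,\qquad\hat y_k=Cx_k+Du_k.$$

For two systems with the same $R$ and the same input policy, the chain rule gives

$$\mathrm{KL}=\tfrac12\,\mathbb E_\Theta\sum\|R^{-1/2}(\hat y'_k-\hat y_k)\|^2. \tag{21}$$

Let $t_*$ be given by Lemma 4, with the weights (7) and $\Gamma=\gamma_K(\mathcal D_\eta)$. For small $c$, condition (8) implies $18\tau^2t_*^2\mathcal E\le1/64$.

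**Case 1: $t_*\le\sigma/(4\tau)$.** Use the systems of Lemma 4, keeping $L$ and $R$. Split $\mathbf a,\mathbf b$ after their first $n$ entries. Drive both predictors by the same data, and put

$$d_k=W_o^{1/2}(x'_k-x_k),\qquad\zeta_k=\mathbf a^\top F_1(x_k,u_k),\qquad\zeta'_k=\mathbf a^\top F_1(x'_k,u_k).$$

The block $LR^{1/2}$ of $F_2$ cancels in the predictor, leaving

$$d_{k+1}=A_od_k+t\mathbf b_1\zeta'_k,\qquad R^{-1/2}(\hat y'_k-\hat y_k)=C_od_k+t\mathbf b_2\zeta'_k,\qquad|\zeta'_k-\zeta_k|\le\|d_k\|/\sigma.$$

Take $\ell^2$ norms over each trajectory. The first relation gives $\|d\|\le2\tau t\|\zeta'\|$, and the third then gives $\|\zeta'\|\le2\|\zeta\|$. So the difference of predictions has norm at most $6\tau t\|\zeta\|$. By (20) and (21), $\mathrm{KL}\le18\tau^2t_*^2\mathcal E\le1/64$, and Lemma 4 applies.

**Case 2: $\sigma<4\tau t_*$.** Choose a unit vector $\mathbf b\in\mathbb R^n$ with $\|W_c^{1/2}W_o^{1/2}\mathbf b\|=\sigma$. Put $P=I-\mathbf b\mathbf b^\top$, and fix a real $\lambda\notin\mathcal D$.

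In the coordinates $\tilde x=W_o^{1/2}x$, the predictor has matrices $(A_o,B_o,R^{1/2}C_o)$, where $B_o$ multiplies $(u,y)$. Replace them by

$$\big(PA_oP+\lambda\mathbf b\mathbf b^\top,\ \ PB_o,\ \ R^{1/2}C_oP\big),$$

keeping $D$ and $R$. This defines a system with noise (N2) and an unobservable eigenvalue $\lambda$. Every controller fails on it.

The new predictor state stays in the range of $P$. Hence $d_k=\tilde x_k-\tilde x'_k$ satisfies $d_{k+1}=PA_od_k+\mathbf b\mathbf b^\top\tilde x_{k+1}$, and

$$\|d_{k+1}\|^2\le\|d_k\|^2-\|C_od_k\|^2+(\mathbf b^\top\tilde x_{k+1})^2.$$

Summing, and using $\|C_o\|\le1$ for the last term, gives

$$\sum_{k<K}\|C_od_k\|^2\le\sum_{k<K}(\mathbf b^\top\tilde x_k)^2.$$

By (20) and (21), $\mathrm{KL}\le\sigma^2\mathcal E/2\le1/64$, so $\mathrm{TV}<1/8$.

Approximate this system by a sequence of minimal ones. Their data laws converge in total variation by Scheffé's lemma. Since $\mathcal D$ is compact, each fixed controller eventually fails along the sequence. By dominated convergence, the success probability of the algorithm tends to zero. A sufficiently late member of the sequence has both required properties. ∎

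### A.5 The proof of Theorem 4

Under (N2), $x_K=Q\mathbf p$ for some matrix $Q$. With $\Pi=\operatorname{Cov}(\mathbf p)$, we have $Q\Pi Q^\top=W_c$. Let $O$ stack $C,\dots,CA^{f-1}$. The population values of $\widehat Z$ and $\widehat H$ are

$$Z_0=\overline O\,\Theta\,\overline Q,\qquad H=OQ.$$

The regression residual is Gaussian and independent of the regressors. Its covariance is

$$\Sigma=\overline O\,\Omega\,\overline O^\top+\operatorname{diag}(\Sigma_-,0),\qquad\Omega=\operatorname{Cov}(w_k,v_k). \tag{22}$$

Here $\Sigma_-=\mathcal T(I\otimes R)\mathcal T^\top$, and $\mathcal T$ maps $f$ consecutive innovations to the corresponding outputs from zero state. By time invariance, $\Sigma_-$ is also the residual covariance for the rows of $H$.

Given the regressors, the whitened least-squares error is a standard Gaussian matrix, and the residual sum of squares is Wishart. Thus, when $\varepsilon\le1$, the usual singular value bounds [22, Theorems 4.4.5 and 4.6.1] give, with probability at least $1-\delta$,

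$$\tfrac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma,\qquad\tfrac12\Pi\preceq\widehat\Pi\preceq2\Pi,\qquad\|\Sigma^{-1/2}(\widehat Z-Z_0)\overline\Pi^{1/2}\|\le\varepsilon.$$

We work on this event. It also implies $\|\Sigma_-^{-1/2}(\widehat H-H)\Pi^{1/2}\|\le\varepsilon$.

**Proof of (i).** Put $T_o=UO$ and $T_c=QV$. Both $\widehat F^{-1}\overline U\Sigma^{1/2}$ and $\overline\Pi^{-1/2}\overline V$ have norm at most $\sqrt2$, and $\operatorname{diag}(\Sigma_-,0)\preceq\Sigma$. Using $U\widehat HV=I$, we obtain

$$\overline{T_o}(\Theta-zJ)\overline{T_c}=\widehat\Theta-zJ+\widehat F(\Delta_0+z\Delta_1),\qquad\|\Delta_0\|,\|\Delta_1\|\le2\varepsilon. \tag{23}$$

By Lemma 2, any controller returned in Step 3 succeeds on $\Theta$.

**Proof of (ii).** Write $\gamma=\gamma_K(\mathcal D)$. The hypothesis gives $\varepsilon\le\min\{1,1/(256\gamma)\}$. As $z\to\infty$, the upper left block of $zF_1\Phi F_2$ tends to $W_c^{-1/2}W_o^{-1/2}$. By (11), $\gamma\ge1/\sigma$, so $\varepsilon\le\sigma/256$.

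The whitening filter $\mathcal T^{-1}$ maps $O$ to the stack of $C,CA_L,\dots,CA_L^{f-1}$. Since $f\ge\tau$,

$$O^\top\Sigma_-^{-1}O=W_o-(A_L^\top)^fW_oA_L^f\succeq\tfrac34W_o.$$

Put $\tilde O=\widehat\Sigma_-^{-1/2}O$, $\tilde Q=Q\widehat\Pi^{1/2}$ and $\tilde H=\tilde O\tilde Q$. Then

$$\tilde O^\top\tilde O\succeq\tfrac38W_o,\qquad\tilde Q\tilde Q^\top\succeq\tfrac12W_c,\qquad\sigma_n(\tilde H)\ge0.4\,\sigma.$$

The matrix decomposed in Step 1 is within $2\varepsilon$ of $\tilde H$, which has rank $n$. So $S$ is invertible, and

$$\|(I-\mathcal U\mathcal U^\top)\tilde H\|\le4\varepsilon\le\sigma_n(\tilde H)/2.$$

Projection onto $\mathcal U$ therefore retains at least $3/4$ of the squared length of every vector in the range of $\tilde O$. The same argument applies to $\mathcal V$. Hence

$$\tilde O^\top\mathcal U\mathcal U^\top\tilde O\succeq\tfrac14W_o,\qquad T_cT_c^\top=\tilde Q\mathcal V\mathcal V^\top\tilde Q^\top\succeq\tfrac14W_c.$$

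Thus $T_o,T_c$ are invertible, and

$$T_o^{-1}U\widehat\Sigma_-U^\top T_o^{-\top}=(\tilde O^\top\mathcal U\mathcal U^\top\tilde O)^{-1}\preceq4W_o^{-1}.$$

Set $F_1'=\overline{T_c}^{\,-1}$ and $F_2'=\overline{T_o}^{\,-1}\widehat F$. Combining these bounds with (22) gives

$$F_1'^\top F_1'\preceq4F_1^\top F_1,\qquad F_2'F_2'^\top\preceq2\Omega+16\operatorname{diag}(W_o^{-1},0)\preceq16F_2F_2^\top.$$

A controller attaining $\gamma$ within a factor two therefore has $\|F_1'\Phi F_2'\|_{\mathcal D}\le16\gamma$. Rewrite (23) as

$$\overline{T_o}^{\,-1}(\widehat\Theta-zJ)\overline{T_c}^{\,-1}=\Theta-zJ-F_2'(\Delta_0+z\Delta_1)F_1'.$$

By Lemma 2, this controller succeeds on $\widehat\Theta$, with $\|\widehat\Phi\widehat F\|_{\mathcal D}\le32\gamma\le1/(8\varepsilon)$. So Step 3 returns a controller, and by the proof of (i) it succeeds on $\Theta$. ∎

### A.6 The proof of Corollary 1

The upper bound is Theorem 4 with $f=\tau$ and $\delta=1/20$.

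For the lower bound, suppose that (8) holds and that an algorithm returns a controller on $\Theta$ with probability at least $19/20$. Count abstention as failure in Theorem 3. On the alternative system given there, the algorithm returns a failing controller with probability at least

$$\tfrac{19}{20}-\tfrac18-\tfrac34>\tfrac1{20}.$$

It is therefore not reliable. ∎

## References

[1] S. Sun, X. Wang, Finite sample analysis of system poles for Ho-Kalman algorithm, arXiv:2503.16331, 2025.

[2] S. Oymak, N. Ozay, Revisiting Ho–Kalman-based system identification: robustness and finite-sample analysis, IEEE Trans. Automat. Control 67 (2022).

[3] Y. Zheng, N. Li, Non-asymptotic identification of linear dynamical systems using multiple trajectories, IEEE Control Syst. Lett. 5 (2021).

[4] S. Sun, J. Li, Y. Mo, Finite sample performance analysis of MIMO systems identification, arXiv:2310.11790, 2023.

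[5] J. Kautsky, N. K. Nichols, P. Van Dooren, Robust pole assignment in linear state feedback, Int. J. Control 41 (1985).

[6] H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel, Data informativity: a new perspective on data-driven analysis and control, IEEE Trans. Automat. Control 65 (2020).

[7] S. Dean, H. Mania, N. Matni, B. Recht, S. Tu, On the sample complexity of the linear quadratic regulator, Found. Comput. Math. 20 (2020).

[8] R. Boczar, N. Matni, B. Recht, Finite-data performance guarantees for the output-feedback control of an unknown system, Proc. IEEE CDC, 2018.

[9] Z. Zhang, Y. Nakahira, G. Qu, Stabilizing linear systems under partial observability: sample complexity and fundamental limits, arXiv:2503.16756, 2025.

[10] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas, Learning to control linear systems can be hard, Proc. COLT, 2022.

[11] X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier, On the hardness of learning to stabilize linear systems, arXiv:2311.11151, 2023.

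[12] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros, The fragility of learning LQG controllers, arXiv:2604.24442, 2026.

[13] Y.-S. Wang, N. Matni, J. C. Doyle, A system-level approach to controller synthesis, IEEE Trans. Automat. Control 64 (2019).

[14] W. E. Larimore, Canonical variate analysis in identification, filtering, and adaptive control, Proc. IEEE CDC, 1990.

[15] P. P. Khargonekar, A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, IEEE Trans. Automat. Control 30 (1985).

[16] V. Ugrinovskii, I. R. Petersen, I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, Automatica 155 (2023).

[17] Ch. Pommerenke, Über die analytische Kapazität, Arch. Math. 11 (1960).

[18] M. Aizenman, S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, Comm. Math. Phys. 157 (1993).

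[19] H. J. Brascamp, E. H. Lieb, J. M. Luttinger, A general rearrangement inequality for multiple integrals, J. Funct. Anal. 17 (1974).

[20] E. B. Davies, B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle, J. Approx. Theory 141 (2006).

[21] A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[22] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[23] T. Kailath, Linear Systems, Prentice-Hall, 1980.
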